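# COMPETING WITH THE BEST PIECEWISE LINEAR CLASSIFIER: REGRET VERSUS TIME IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online binary classification against the best piecewise linear classifier in hindsight, whose regions and separators are both free, and we measure performance by the number of mistakes. The dimension $d$ is fixed, the points have $B$-bit coordinates, and the stream of length $T$ is arbitrary but independent of the learner's random choices. Suppose that $B$ and the competitor's number of pieces are $T^{o(1)}$. For every $d\ge3$ and $\frac12\le\beta\le\frac{d-1}{d+1}$, we give a randomized algorithm with regret $T^{\beta+o(1)}$ and expected amortized time $T^{d-1-(d+1)\beta+o(1)}$ per round. In up to three dimensions, the optimal regret exponent $1/2$ is therefore attained in time $T^{o(1)}$ per round. The algorithm recurses on two partitions built online, one of the data and one of the hyperplanes. Its exponents match a statistical query lower bound, which is evidence, though not a proof, that they cannot be improved.

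***Index Terms***— Online; Competitive; Piecewise linear; Regret; Partition tree; Crossing number

## 1. INTRODUCTION

Piecewise linear classifiers promise the accuracy of a nonlinear model at a cost suitable for a data stream. Ozkan et al. [1] pursue this aim by placing a linear discriminant (LDA) at each node of a context tree and competing with all prunings, in time linear in the depth. Their guarantee falls short of the aim in three ways. The regions must come from one dyadic tree. The separators are running LDA estimates, not the best ones in hindsight. The loss is the squared error of a soft decision, not the number of mistakes.

We remove all three restrictions for fixed dimension $d\ge3$, points of $T^{o(1)}$ bits, competitors with $T^{o(1)}$ pieces, and streams fixed in advance. With expected amortized time $T^{o(1)}$ per round, our regret is $T^{(d-1)/(d+1)+o(1)}$. With time $T^{(d-3)/2+o(1)}$ per round, it is $T^{1/2+o(1)}$. The two results coincide for $d=3$, a case that includes the plane.

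Tree weighting methods [2, 3] compete with the prunings of a given tree. The splits can also be trained [4], but without a guarantee against the best splits. For noiseless labels, Boolean functions of halfspaces are efficiently learnable online in fixed dimension [5]. For arbitrary labels, regret near $\sqrt T$ follows from a reduction to many experts [6]. Its recent refinement [7] keeps $O(T^v)$ experts for VC dimension $v$. It can trade regret about $T^{1-c/2}$ for $T^{cv}$ oracle calls per round, which gives no polynomial saving over linear regret at subpolynomial cost.

Even offline, the best bound known to us for learning one halfspace to excess error $\varepsilon$ is about $\varepsilon^{-d}$ [8]. This is conditionally optimal if the output must be a halfspace [9]. Triangles in the plane are learned in time about $\varepsilon^{-6}$ in [10], which asks whether improper learners can be faster. For finite-precision data and any constant number of pieces, our algorithm yields an improper learner with time $\varepsilon^{-\max(2,d-1)-o(1)}$.

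Our method replaces the dyadic regions by about $u^d$ cells, built online, of which any hyperplane crosses about $u^{d-1}$. Recursing on cells alone leads to the exponent $1-1/d$, familiar from dyadic trees on well-spread data [11]. To do better, we also recurse on thin neighborhoods of candidate hyperplanes. We follow all of these neighborhoods only in a few random cells. The outcomes there select a few hyperplanes, whose neighborhoods we then follow everywhere.

Several ingredients are borrowed. Lemma 1 is an online form of the partition theorem and uses its reweighting and sampling ideas [12, 13, 14]. Lemma 2 is an online form of halfspace containers [15] and uses the logarithmic method [16]. Alternating between points and hyperplanes is classical in range searching [17]. Our accounts combine specialists [18], multiplicative updates [19] and weight sharing [20]. The last step is a form of online agnostic boosting [21].

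Section 2 defines the problem and Section 3 builds the two partitions. Section 4 gives the algorithm and the main theorem. Section 5 compares the result with known upper bounds and with lower bounds.

## 2. PROBLEM DEFINITION

Fix $d\ge3$; lower dimensions are padded with zeros. Hidden constants depend only on $d$. Let $X=\{0,\dots,2^B-1\}^d$. The stream $D_1^T$ consists of pairs $(x_t,y_t)\in X\times\{-1,1\}$, fixed in advance and otherwise arbitrary. In round $t$, the algorithm sees $x_t$, predicts a label, and then sees $y_t$. We write $l(\cdot\,;D_1^t)$ for the number of mistakes in the first $t$ rounds. Running time counts arithmetic operations.

A *piece* is the intersection of $X$ with at most $d+1$ halfspaces, which may have arbitrary real coefficients. The competition class $C_K$ contains every classifier that is constant on each set of some partition of $X$ into at most $K$ pieces. We seek a fast algorithm $\mathcal A$ and a small $\rho$ with

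$$l(\mathcal A;D_1^t)\le l(f;D_1^t)+\rho\qquad\text{for all } f\in C_K,\ t\le T.\tag{1}$$

Every Boolean function of $k$ halfspaces lies in $C_K$ for some $K=O(k^d)$. To see this, perturb the hyperplanes into general position without changing the halfspaces on $X$. Then triangulate their arrangement in a large box, and shift it slightly so that no facet meets $X$. Likewise, a pruned context tree with $k$ leaves and any linear classifier in each leaf has $K=O(k)$.

**Duality.** For $x,h\in\mathbb R^d$, put

$$\phi(x,h)=Px_d-\sum_{i<d}h_ix_i-h_d-\tfrac12 .$$

There are an integer $P=2^{O(B)}$ and a box $H\subset\mathbb Z^d$ of $O(B)$-bit vectors such that, on $X$, every halfspace equals $\{\phi(\cdot,h)>0\}$ or $\{\phi(\cdot,h)<0\}$ for some $h\in H$. Indeed, by Cramer's rule the halfspace is defined by an affine form with $O(B)$-bit integer coefficients and no zero on $X$. Multiply this form by $2^{B+1}$ and add $x_d$, which preserves its signs and makes the coefficient of $x_d$ nonzero. Rescale that coefficient to a sufficiently large $P$ and round the others.

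The function $\phi$ is affine in each argument and has no zero on $X\times H$. We say that $h$ *crosses* a closed simplex if $\phi(\cdot,h)$ is positive at one of its vertices and negative at another. Otherwise, $\phi(\cdot,h)$ has a single sign on the points of $X$ in the simplex. The same definition applies with $X$ and $H$ exchanged.

Let $\ell=\lceil c_0(B+\log T)\rceil$ for a large constant $c_0$, so that $|X|,|H|,T\le2^\ell$. The notation $\tilde O$ hides factors $\ell^{O(1)}$. A probability is *negligible* if it is $2^{-\Omega(\ell^3)}$.

We use two published results.

* **Zone theorem** [22]. In an arrangement of $k$ hyperplanes in $\mathbb R^d$, the regions met by one more hyperplane have $O(k^{d-1})$ faces in total.
* **Lattice counting** [23]. In fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

We never list large subsets of $H$ or $X$. We store each as a union of faces of an arrangement of hyperplanes with $O(\ell)$-bit coefficients. With $N$ hyperplanes, time $\mathrm{poly}(N,\ell)$ suffices to count such a set and, by binary search, to find its element of any lexicographic rank.

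## 3. ONLINE PARTITIONS WITH FEW CROSSINGS

A fixed grid is useless when the stream concentrates near a separator. Our first partition adapts to the stream without ever moving a point.

**Lemma 1.** *For positive integers $u,s$, there is a randomized procedure that receives at most $u^ds$ points of $X$ and irrevocably puts each into a cell on arrival. Each cell has at most $s$ points, all in a simplex chosen when the cell is opened. There are $\tilde O(u^d)$ cells, and every $h\in H$ crosses the simplices of $\tilde O(u^{d-1})$ cells. The time per point is $\mathrm{poly}(u,\ell)$. The procedure may stop and report failure, with negligible probability.*

*Proof:* Let $k=u\ell^3$. We keep a growing list $R$ of hyperplanes from $H$, and fail if it would exceed $4k$ members. Each region of its arrangement, within the convex hull of $X$, is covered by simplices spanned by vertices of that region. When a region is split, its two parts are covered afresh.

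A simple polytope has a triangulation of size linear in its number of vertices. By the zone theorem, an insertion therefore creates $O(k^{d-1})$ simplices. In degenerate cases, translate the hyperplanes infinitesimally, triangulate, and pass to the limit. Thus $O(k^d)$ simplices are ever created.

An arriving point selects the first current simplex $\Delta$ that contains it and joins the latest cell of $\Delta$. If there is no such cell, or it is full, a new cell with simplex $\Delta$ is opened for the point. At most $u^d$ cells are full, and each simplex has at most one other cell. Hence there are at most $N=ck^d$ cells, for a constant $c\ge1$.

It remains to choose $R$. Start with weights $w(h)=1/|H|$, and put $k$ independent uniform samples from $H$ into $R$. Let $\eta=u/(d^2N)$. Whenever a cell is opened, multiply $w(h)$ by $1+\eta$ for every $h$ crossing it, and fail if the total weight would exceed 2. Then add at most one hyperplane to $R$, choosing each $h$ with probability $k$ times its increase in weight. These probabilities sum to at most $2k\eta\le1$. Over the whole run they sum to at most $k$, so the martingale Chernoff bound shows that $3k$ additions have probability at most $e^{-k}$.

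Fix two points of $\mathbb R^d$, and let $F\subset H$ consist of the hyperplanes that strictly separate them. The process $\mathbf 1[R\cap F=\emptyset]\,e^{kw(F)}$ has initial mean at most 1, and it is a supermartingale because $(1-v)e^v\le1$. So the probability that we ever have both $R\cap F=\emptyset$ and $w(F)>1/u$ is at most $e^{-k/u}=e^{-\ell^3}$.

There are only $2^{O(\ell)}$ possible vertices, so we may exclude this event for all pairs of them. When a cell is opened, no member of $R$ strictly separates two vertices of its simplex. The hyperplanes crossing the cell thus have weight at most $d^2/u$, and the total weight increases by at most $1/N$. It therefore stays at most 2, and failure is negligible.

If $h$ crosses $j$ cells, then $(1+\eta)^j/|H|\le2$. Hence $j\le(\ell+1)/\eta=\tilde O(u^{d-1})$.

Finally, $w$ is constant on each face of the arrangement of the hyperplanes $\phi(v,\cdot)=0$, where $v$ ranges over the vertices of the opened cells. Lattice counting therefore implements the updates and the sampling. ∎

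By symmetry, Lemma 1 can also partition a stored set $U\subset H$ with $|U|\le u^ds$, so that every $x\in X$ crosses $\tilde O(u^{d-1})$ cells. We feed it the elements of $U$ in lexicographic order, without listing them. Between two openings the assignment rule is fixed, so binary search and lattice counting locate the next opening. The time is polynomial in $u$, $\ell$ and the size of the description of $U$. Describing the cells takes $\mathrm{poly}(u,\ell)$ further hyperplanes of $O(\ell)$ bits, namely simplex facets and lexicographic thresholds.

We use this to group the hyperplanes so that each group disagrees on few points.

**Lemma 2.** *For positive integers $\mu,r\le 2^\ell$, there is a randomized procedure that receives at most $\mu r$ points of $X$ and maintains a partition of $H$ into groups. A group lives for an interval of rounds and has fixed members, contained in a fixed simplex. Each point is* passed *to the living groups whose simplices it crosses. Moreover:*

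1. *each group is passed at most $r$ points;*
2. *each $h\in H$ belongs to $\tilde O(1)$ groups over the whole run;*
3. *each point is passed to $\tilde O(\mu^{d-1})$ groups.*

*The number of groups and the time per point are $\mathrm{poly}(\mu,\ell)$. Failure has negligible probability.*

*Proof:* Groups have levels $i=0,\dots,\ell$, and a group of level $i$ has at most $2^{\ell-i}$ members. Initially $H$ is a single group of level 0. A group expires after the round in which it is passed its $r$th point. Its members then move to the next level as one *batch*.

Each level $i\ge1$ organizes its batches as a binary counter, with at most one *block* formed from $2^j$ batches for each $j$. When a batch arrives, let $j$ be the least vacant index. End the groups of blocks $0,\dots,j-1$, and merge their remaining members with the new batch to form block $j$. This block has at most $2^{j+1}2^{\ell-i}$ members. Partition it into groups by the dual form of Lemma 1, with $s=2^{\ell-i}$ and $u=\lceil2^{(j+1)/d}\rceil$. At level $\ell$ the groups are single points, which serve as their own simplices and are never crossed.

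Summing over blocks gives a factor $\gamma=\tilde O(1)$, independent of $N$, with the following property. If a level receives at most $N$ batches, then any point crosses at most $\gamma N^{1-1/d}$ of its living groups. In that case, at most $\mu r\cdot\gamma N^{1-1/d}/r$ of its groups expire. For $N=(\gamma\mu)^d$, this number equals $N$. Level 1 receives at most one batch, so by induction every level receives at most $N$.

This gives property 3 and the size and time bounds. Property 1 holds by construction. Whenever $h$ changes group, either its level increases or its block index increases within the level. So $h$ belongs to $O(\ell\log N)=\tilde O(1)$ groups. ∎

If $x$ is not passed to a living group, all members of the group give $x$ the same sign. We call it the sign of the group at $x$.

## 4. ONLINE CLASSIFICATION VIA RECURSIVE BETTING

We first solve a weaker problem. In each round, a *bettor* sees $x_t$, announces a stake $a_t\in[0,1]$, and then sees a payoff $z_t\in[-1,1]$. Its *gain* and the *signal* of its input are

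$$g(t)=\sum_{i\le t}a_iz_i,\qquad \sigma(t)=\max_{I,S}\sum_{i\in I:\,x_i\in S}z_i ,$$

where $I$ ranges over the intervals in $[1,t]$, including the empty one, and $S$ ranges over pieces. The bettor should collect a noticeable fraction of the signal while risking almost nothing.

**Parameters.** Fix $\beta\in[\frac12,\frac{d-1}{d+1}]$ and round $T$ up to a power of two. Let $u\ge2$ be a power of two with $\log u=\Theta(\sqrt{\log T\log\ell})$. Let $m$ be the least power of two with $(u^dm)^\beta\ge u^{d-1}$. Then

$$u\le m\le u^{d-2},\qquad u^{d-1}\le(u^dm)^\beta\le2u^{d-1}.\tag{2}$$

Let $\lambda=\tilde O(1)$, with $\lambda\ge\ell^3$, bound the factors hidden by $\tilde O$ in Lemmas 1 and 2. Put $\Lambda_n=u^{2d}\ell^{c_1\lceil\log_un\rceil}$ for a large constant $c_1$.

For each power of two $n\le T$, we define a bettor $\mathcal B_n$ for inputs of at most $n$ rounds. If $n\le u^{2d}$, it stakes zero. Otherwise it averages the stakes of independent *funds*, one for each target $\theta=2^jn^\beta$ with $0\le j\le\log_2n$. Note that $\theta\ge\sqrt n\ge u^d$. A fund has the following four parts.

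**Children.** The fund runs Lemma 1 with $s=n/u^d$. Each cell has a copy of $\mathcal B_s$ that receives the rounds of that cell. For each *scale* $\mu\in\{2,4,\dots,m\}$, each cell also runs Lemma 2 on its points with $r=s/\mu$. Each resulting group has a copy of $\mathcal B_{s/\mu}$ that receives the rounds passed to the group. All children use independent coins.

Put $\theta_\mu=(s/\mu)^\beta$, also for $\mu=1$. Once the gain of a group's child reaches $\theta_\mu$, its later stakes are replaced by zero. We call the resulting gain the gain of the group. For $h\in H$, let $V_\mu(h,t)$ be the total gain, up to round $t$, of the scale-$\mu$ groups that contain $h$ and belong to cells crossed by $h$.

**Elections.** Running all children would be too slow. Each pair of a cell and a scale $\mu$ is *probed* independently with probability $p_\mu=\min(1,\lambda^4\theta_\mu/\theta)$, in which case the children of all its groups are run. Let $\hat V_\mu(h,t)$ be $1/p_\mu$ times the probed part of $V_\mu(h,t)$.

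Let $M=\mathrm{poly}(u,\ell)$ bound the number of advisers defined below, and set

$$\omega=\frac1{Mn},\qquad A=\theta\Big(1+\ln\frac\theta\omega\Big)=O(\ell\theta),\qquad D=A+3\theta .$$

At scale $\mu$, a hyperplane $h$ *enters tier* $i\in\{0,\dots,\ell+1\}$ at the first $t\ge0$ with $\hat V_\mu(h,t)\ge iD$. The members of a tier are ranked by entry time, with ties broken lexicographically. For each scale and all $i,j\in\{0,\dots,\ell\}$, draw in advance $\ell^3$ independent uniform ranks in $\{1,\dots,2^j\}$ for tier $i$. A hyperplane that enters a tier with a drawn rank is *elected* at that scale. There are $\tilde O(1)$ elections.

**Advisers.** An adviser proposes a stake $b_t\in[0,1]$ in each round after its creation. There are three kinds.

* (a) For each cell, take any list of at most $d+1$ of its groups of one scale, each with a prescribed sign. The empty list is allowed. Once the cell and these groups exist, an adviser is created. It proposes 1 if $x_t$ joins the cell and every listed group is alive, uncrossed, and of the prescribed sign at $x_t$. Otherwise it proposes 0.
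* (b) One adviser proposes the stake of the child of the cell that $x_t$ joins.
* (c) Each election of $h$ at scale $\mu$ creates an adviser. If $h$ crosses the cell of $x_t$, and $x_t$ is passed there to the scale-$\mu$ group containing $h$, the adviser proposes that group's stake. Otherwise it proposes 0. Its gain on an interval is the increment of $V_\mu(h,\cdot)$.

An unprobed child is run only when an adviser of kind (c) needs it. It is then brought up to date by replaying its stored input.

**Accounts.** Each adviser has a balance $W$, initially zero. The fund stakes $\sum(W+\omega)b_t/\theta$, summed over its advisers, and then updates each balance by

$$W\leftarrow(W+\omega)(1+b_tz_t/\theta).\tag{3}$$

When the total balance reaches $\theta/2$, the fund *closes* and stakes zero from then on. Its stake is thus at most $(\theta/2+1)/\theta\le1$. It also stops if one of its partitions fails.

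**The classifier.** Algorithm $\mathcal A$ has $J=\lceil2K\Lambda_T\ln T\rceil$ stages. Let $L_t(q)=|q-(1+y_t)/2|$, the probability of a mistake when $+1$ is predicted with probability $q$. Start from $q_t^0=1/2$. Stage $j$ has two independent copies of $\mathcal B_T$, indexed by $e\in\{0,1\}$, with stakes $a_t^{j,e}$ and payoffs $L_t(q_t^{j-1})-L_t(e)$. It outputs

$$q_t^j=q_t^{j-1}+\tfrac12\sum_{e}a_t^{j,e}\,(e-q_t^{j-1})\in[0,1].$$

Finally, $\mathcal A$ predicts $+1$ with probability $q_t^J$.

**Theorem.** *Fix $d\ge3$ and $\frac12\le\beta\le\frac{d-1}{d+1}$, and let $\alpha=d-1-(d+1)\beta$. Given $T\ge2$ and $B,K\le T$, there is a factor*

$$E=\exp\Big(O\big(\sqrt{\log T\,\log(B+\log T)}\big)\Big)$$

*such that, on every stream in $X\times\{-1,1\}$ fixed in advance, with probability at least $1-1/T$,*

$$l(\mathcal A;D_1^t)\le l(f;D_1^t)+KE\,T^{\beta}\qquad\text{for all } f\in C_K,\ t\le T.$$

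*The expected total running time is at most $KE\,T^{1+\alpha}$. If $B=T^{o(1)}$, then $E=T^{o(1)}$.*

*Proof:* The main task is to show that $\mathcal B_n$ satisfies

$$g(t)\ge-1\quad\text{and}\quad g(t)\ge\sigma(t)/\Lambda_n-n^\beta\qquad\text{for all }t\le n.\tag{4}$$

The first inequality will always hold, and the second will hold outside negligible events.

For the analysis, all children are defined whether or not they are run. Partitions, children and elections are imagined to continue after a fund closes. The input of each bettor is independent of its own coins, so we may treat that input as fixed.

A bettor has $2^{O(\ell)}$ children and the recursion has depth at most $\ell$, so $\mathcal A$ defines $2^{O(\ell^2)}$ bettors. For each of them we exclude $2^{O(\ell)}$ negligible events, namely the failures of its partitions and the events in Steps 2 and 3. For large $c_0$, their total probability is below $1/(2T)$.

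We prove (4) by induction. If $n\le u^{2d}$, then $\sigma(t)/\Lambda_n\le1$ and (4) holds. Otherwise, every child satisfies (4), with its own horizon, for the factor $\Lambda'=\Lambda_n/\ell^{c_1}\ge u^{2d}$. Steps 1–4 concern one fund.

*Step 1: accounts.* By (3), the fund's gain is its total balance minus the sum of the deposits $\omega$, and this sum is at most 1. So the gain is always at least $-1$, and at least $\theta/2-1$ after closing.

Suppose an adviser has $\sum_{t\in I}b_tz_t\ge A$ on an interval $I$ during which the fund operates. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, its balance at the end of $I$ is at least $\omega\exp(A/\theta-n/\theta^2)\ge\theta$. Therefore:

$$\text{while the fund is open, every adviser has gained less than $A$ on every interval.}\tag{5}$$

*Step 2: estimates.* Condition on the partitions and on the coins of all children. Fix $\mu,h,t$ with $V_\mu(h,t)\le\lambda^2\theta$. Write $V_\mu(h,t)=\sum_CY_C$, where $C$ ranges over the at most $\lambda u^{d-1}$ cells crossed by $h$.

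The gain of a group lies in $[-1,2\theta_\mu]$, so $-\lambda\le Y_C\le2\lambda\theta_\mu$. Hence

$$\sum_C|Y_C|\le V_\mu(h,t)+2\lambda^2u^{d-1}\le3\lambda^2\theta .$$

If $p_\mu=1$, the estimate is exact. Otherwise $|Y_C|/p_\mu\le2\theta/\lambda^3$, and the variance of $\hat V_\mu(h,t)$ is at most $\sum_CY_C^2/p_\mu\le6\theta^2/\lambda$. By Bernstein's inequality, an error larger than $\theta$ has probability at most $2e^{-\lambda/14}$, which is negligible. We may thus assume that

$$|\hat V_\mu(h,t)-V_\mu(h,t)|\le\theta\quad\text{whenever }V_\mu(h,t)\le\lambda^2\theta.\tag{6}$$

*Step 3: elections.* We show that

$$\text{if the fund is open after round $t$, then }V_\mu(h,t)\le\lambda^2\theta\text{ for all }h,\mu.\tag{7}$$

Fix $\mu$ and condition on everything except the drawn ranks. Let $t^*$ be the first time at which some $V_\mu(h,\cdot)$ reaches $(\ell+1)D+\theta$. This value is $O(\ell^2\theta)$, which is less than $\lambda^2\theta-1$. If $t^*$ does not exist, there is nothing to prove.

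Each $V_\mu(h,\cdot)$ changes by at most 1 per round, so (6) applies to every $h$ up to time $t^*$. A hyperplane that enters tier $i$ by then does so with $V_\mu\in[iD-\theta,\,iD+\theta+1]$. Between its entries into tiers $i$ and $i+1$, its value $V_\mu$ therefore grows by at least $D-2\theta-1\ge A$.

Let $H_i$ be tier $i$ at time $t^*$. Then $H=H_0\supseteq\dots\supseteq H_{\ell+1}\ne\emptyset$. Since $|H|\le2^\ell$, some $i\le\ell$ has $|H_{i+1}|\ge|H_i|/2$. Choose $j$ with $2^{j-1}<|H_i|\le2^j$. Each of the $\ell^3$ ranks drawn for $(i,j)$ selects a member of $H_{i+1}$ with probability at least $1/4$.

Except with negligible probability, some member of $H_{i+1}$ is therefore elected as it enters tier $i$. Its adviser gains at least $A$ on an interval ending by $t^*$. By (5), the fund has closed by $t^*$, which proves (7).

*Step 4: an open fund has seen little signal.* Suppose the fund is open after round $t$. Fix an interval $I\subset[1,t]$ and a piece $S$, defined by prescribed signs of $h_0,\dots,h_d\in H$. Let $Z_C$ be the sum of the payoffs over the rounds of $I$ whose point lies in $S$ and joins cell $C$. Call $C$ *active* if some $h_i$ crosses it.

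If $C$ is not active, then all or none of its points lie in $S$. Applying (5) to the adviser with the empty list gives $Z_C\le A$.

For an active cell, let $\sigma_{C,\mu}$ be the largest signal, up to round $t$, in the input of a scale-$\mu$ group of $C$ that contains some $h_i$ crossing $C$. We claim that, for a factor $1\le\kappa=\tilde O(1)$,

$$Z_C\le\kappa\,(A+\sigma_{C,\mu})\qquad\text{for every scale }\mu.\tag{8}$$

We may assume that the $h_i$ not crossing $C$ have their prescribed signs on $C$, since otherwise $Z_C=0$. By Lemma 2, $I$ splits into $O(\lambda)$ intervals on each of which every remaining $h_i$ stays in one group $G_i$. On such an interval, we divide the points of $C$ that lie in $S$ into two sorts.

The points that cross no $G_i$ are exactly those on which one adviser of kind (a) proposes 1. By (5), they contribute at most $A$.

Assign each other point to the first $G_i$ that it crosses. The points assigned to $G_i$ are those passed to $G_i$ that lie in $S$ and cross no earlier $G_j$. This condition is a Boolean function of $O(1)$ halfspaces, given by $S$ and by the vertices of the simplices of the $G_j$. It thus defines a disjoint union of $O(1)$ pieces, and these points contribute $O(\sigma_{C,\mu})$. This proves (8).

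For active cells, put $\zeta_C=\max(0,Z_C-\kappa A)/(2\kappa\Lambda')$. By (8), every $\sigma_{C,\mu}$ is at least $2\Lambda'\zeta_C$. So is the signal of the whole cell, which is at least $\max(0,Z_C)$. We bound $\sum_C\zeta_C$ in three ranges.

* *Cells with $\zeta_C<\theta_m$.* There are at most $(d+1)\lambda u^{d-1}$ active cells, and $\theta_m\le\theta/u^{d-1}$ by (2). The contribution is $\tilde O(\theta)$.
* *Cells with $\zeta_C\ge\theta_1$.* By (4), the child of such a cell has gained at least $2\zeta_C-\theta_1\ge\zeta_C$. The child of any other cell has gained at least $-1$. Applying (5) to adviser (b) bounds the contribution by $A+\lambda u^d=\tilde O(\theta)$.
* *Cells with $\theta_\mu\le\zeta_C<\theta_{\mu/2}$ for a scale $\mu$.* Some scale-$\mu$ group containing an $h_i$ that crosses $C$ has signal at least $2\Lambda'\theta_\mu$. By (4), its gain has reached $\theta_\mu\ge\zeta_C/2$ and has been frozen. Every group has gain at least $-1$. By (7), the contribution of this scale is therefore at most
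$$2\sum_{i=0}^d\big(V_\mu(h_i,t)+\lambda^2u^{d-1}\big)=\tilde O(\theta).$$

There are $O(\ell)$ scales, so $\sum_C\zeta_C=\tilde O(\theta)$. Since $u^d\le\Lambda'$,

$$\sum_CZ_C\le\kappa A\lambda u^d+2\kappa\Lambda'\sum_C\zeta_C\le\Lambda''\theta,\qquad\text{where }\Lambda''=\tilde O(\Lambda').$$

As $I$ and $S$ were arbitrary, a fund that is open after round $t$ has $\sigma(t)\le\Lambda''\theta$.

*Step 5: averaging the funds.* Step 1 gives $g(t)\ge-1$. If $\sigma(t)>\Lambda''n^\beta$, take the largest target with $\Lambda''\theta<\sigma(t)$. Since $\sigma(t)\le n$, this target satisfies $\theta\ge\sigma(t)/(2\Lambda'')$, and its fund has closed. There are at most $2\ell$ funds, so

$$g(t)\ge\frac{\theta}{4\ell}-1\ge\frac{\sigma(t)}{8\ell\Lambda''}-1 .$$

If instead $\sigma(t)\le\Lambda''n^\beta$, then $\sigma(t)/(8\ell\Lambda'')-n^\beta\le-1\le g(t)$. The factor hidden in $\Lambda''$ does not depend on $c_1$, so $8\ell\Lambda''\le\Lambda_n$ for large $c_1$. This proves (4).

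*Step 6: running time.* Let $c(n)$ be the supremum, over fixed inputs of length at most $n$, of the expected time of $\mathcal B_n$ divided by the input length.

Apart from its children, a fund spends $\mathrm{poly}(u,\ell)$ time per round. Indeed, the estimates and the tiers depend on $h$ only through the groups it belongs to and the cells it crosses. They are constant on the faces of an arrangement of $\mathrm{poly}(u,\ell)$ hyperplanes, so lattice counting carries out the elections.

Each round is given to the child of one cell. At scale $\mu$, it is given to $\tilde O(p_\mu\mu^{d-1})$ probed children in expectation. Counting replays, it is also given to at most one child per election, because the living groups of a cell at one scale are disjoint.

The decision to run a child is independent of that child's coins. For probed children this is clear. For the others it holds because the elections use only probed children. Hence

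$$c(n)\le\mathrm{poly}(u,\ell)+\tilde O(1)\Big(c(s)+\sum_\mu(1+p_\mu\mu^{d-1})\,c(s/\mu)\Big).$$

Now $p_\mu\le\lambda^4(u^d\mu)^{-\beta}$ and $\alpha+\beta=d-1-d\beta$. By (2),

$$p_\mu\mu^{d-1}(s/\mu)^\alpha\le\lambda^4n^\alpha\left(\frac{(u^d\mu)^\beta}{u^{d-1}}\right)^{d}\le2^d\lambda^4n^\alpha .$$

Since $\alpha\ge0$, induction gives $c(n)\le\mathrm{poly}(u,\ell)\,\ell^{O(\lceil\log_un\rceil)}n^\alpha$. By the choice of $u$, both $\Lambda_T$ and $c(T)/T^\alpha$ are $\exp(O(\sqrt{\log T\log\ell}))$. Algorithm $\mathcal A$ runs $2J$ copies of $\mathcal B_T$, so the time bound follows.

*Step 7: regret.* Fix $t$ and $f\in C_K$, and let $\rho_j=\sum_{i\le t}L_i(q_i^j)-l(f;D_1^t)$. Split $\rho_{j-1}$ over the pieces of $f$. Each part is a sum of payoffs of one bettor of stage $j$ over one piece. So one of these two bettors has signal at least $\rho_{j-1}/K$.

Because $L_i$ is affine on $[0,1]$, the difference $\rho_{j-1}-\rho_j$ is half the sum of their gains. By (4),

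$$\rho_j\le\Big(1-\frac1{2K\Lambda_T}\Big)\rho_{j-1}+T^\beta .$$

Since $\rho_0\le T$, we obtain $\rho_J\le1+2K\Lambda_TT^\beta$ for all $f$ and $t$ at once.

Given the values $q_i^J$, the mistakes of $\mathcal A$ are independent. By Hoeffding's inequality, with probability at least $1-1/(2T)$, their number exceeds $\sum_{i\le t}L_i(q_i^J)$ by at most $O(\sqrt{T\log T})$ for every $t$. This completes the proof. ∎

## 5. EVALUATION OF THE BOUNDS

Table 1 lists the two ends of the tradeoff. Its last column gives the cost per sample of the offline algorithm of [8] for a single halfspace, at the corresponding accuracy $\varepsilon=T^{-1/2}$.

**Table 1.** Bounds for $B,K=T^{o(1)}$, omitting factors $T^{o(1)}$.

| Dimension | Regret at time $T^{o(1)}$ per round | Time per round at regret $T^{1/2}$ | Offline, one halfspace [8] |
|---|---|---|---|
| 3 | $T^{1/2}$ | $1$ | $T^{1/2}$ |
| 4 | $T^{3/5}$ | $T^{1/2}$ | $T$ |
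| 5 | $T^{2/3}$ | $T$ | $T^{3/2}$ |
| $d$ | $T^{(d-1)/(d+1)}$ | $T^{(d-3)/2}$ | $T^{(d-2)/2}$ |

The theorem also gives a batch learner. Run $\mathcal A$ on i.i.d. samples from any distribution on $X\times\{-1,1\}$, and keep its prediction rule from a uniformly random round. Taking expectations in the theorem bounds the expected excess error of this rule over $C_K$ by $KE\,T^{\beta-1}+1/T$.

For $B,K=\varepsilon^{-o(1)}$ and $\beta=1/2$, expected excess error $\varepsilon$ thus needs $\varepsilon^{-2-o(1)}$ samples and expected time $\varepsilon^{-(d-1)-o(1)}$. For polygons in the plane and polytopes in $\mathbb R^3$, the time is $\varepsilon^{-2-o(1)}$. Unlike the learners of [8, 10], ours is improper and requires finite precision.

Two standard examples show limits of any result of the form (1). Random labels force expected regret $\Omega(\sqrt T)$ against the two constant classifiers. A random binary search forces $\Omega(\min(B,T))$ expected mistakes on a stream that one threshold classifies perfectly. So some bound on the precision is necessary, and for $d\le3$ both of our exponents are optimal.

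For $d>3$, we give evidence in the statistical query model [24]. A query is a function $\Phi(x,y)\in[-1,1]$, and the answer is its mean up to an adversarial error of at most $\tau$. The proof applies the orthogonality method of [25] to ridge functions with vanishing moments, as in [26].

**Proposition.** *Suppose a learner makes $Q$ queries of tolerance $\tau$. Suppose that, whenever $x$ is uniform on $[0,1]^d$, its error is within $\varepsilon$ of that of the best halfspace with probability at least $2/3$. Then $Q/\tau^2=\Omega(\varepsilon^{-(d+1)})$ as $\varepsilon\to0$.*

*Proof:* Let $\psi$, with $|\psi|\le1$, be the $d$th derivative of a nonzero smooth function supported in $[0,1]$. Choose $v_0$ with $\gamma=|\int_{v_0}^1\psi|>0$, and let $N=\lfloor\gamma/(2d\varepsilon)\rfloor$. Write $x=(x',x_d)$. For $a\in\{0,\dots,N-1\}^{d-1}$ and $b\in\{0,\dots,N-1\}$, consider labels with conditional mean

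$$f_{a,b}(x)=\psi(dNx_d-a\cdot x'-b).$$

For each $x'\in[0,1]^{d-1}$, the support in $x_d$ lies in $[0,1]$. Thresholding the argument of $\psi$ at $v_0$ gives a halfspace whose correlation with the labels is $2\gamma/(dN)\ge4\varepsilon$. A successful output $F$ therefore has $\langle F,f_{a,b}\rangle\ge2\varepsilon$.

For real coefficients $c_{a,b}$, put $c_a(\xi)=\sum_bc_{a,b}e^{-2\pi i\xi b}$. Plancherel's identity in $x_d$ gives

$$\Big\|\sum c_{a,b}f_{a,b}\Big\|^2=\frac1{dN}\int_{\mathbb R}|\hat\psi(\xi)|^2\int_{[0,1]^{d-1}}\Big|\sum_ac_a(\xi)e^{-2\pi i\xi a\cdot x'}\Big|^2dx'\,d\xi .$$

Covering the cube by whole periods bounds the inner integral by $(1+1/|\xi|)^{d-1}\sum_a|c_a(\xi)|^2$. The function $|\hat\psi(\xi)|^2(1+1/|\xi|)^{d-1}$ is bounded and decays rapidly. On each unit interval, $\sum_a|c_a|^2$ integrates to $\sum c_{a,b}^2$. The squared norm is thus $O(1/N)\sum c_{a,b}^2$. By duality, $\sum_{a,b}\langle F,f_{a,b}\rangle^2=O(1/N)$ whenever $|F|\le1$.

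Write a query as $\Phi_0(x)+y\Phi_1(x)$, and answer with the mean of $\Phi_0$ whenever that is legal. Fix the learner's coins and consider the run in which all answers have this form. Each answer is illegal for only $O(1/(N\tau^2))$ of the $N^d$ distributions. The output succeeds for only $O(1/(N\varepsilon^2))$ of them. Averaging over the coins gives $N^{d+1}=O(Q/\tau^2+\varepsilon^{-2})$, and the claim follows. ∎

Under the usual correspondence, $T$ samples give tolerance $\tau=T^{-1/2}$, time $T^{1+\alpha}$ allows $Q=T^{1+\alpha}$ queries, and regret $T^\beta$ gives $\varepsilon=T^{\beta-1}$. The proposition then reads $\alpha\ge d-1-(d+1)\beta$, which is the tradeoff of the theorem. It is not a lower bound for unrestricted algorithms.

## 6. CONCLUSIONS

In fixed dimension and at subpolynomial precision, an online learner can compete in number of mistakes with every piecewise linear classifier of subpolynomial size, on any stream fixed in advance, in almost linear expected total time. Up to dimension three, it does so with the optimal regret exponent. In higher dimensions, regret can be traded for time until that exponent is reached.

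The result concerns exponents and is not a practical method. The factor $E$ is large, the time bound is amortized, and past data are stored for replay. We leave open whether the same tradeoff holds for streams that react to the learner's random choices, and whether unrestricted algorithms can beat it for $d>3$.
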